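\documentclass[10pt,journal,compsoc]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,algorithmic,cite}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\wt}{\operatorname{wt}}
\newcommand{\Ex}{\mathbb{E}}

\begin{document}
\title{A Tight Trade-off Between Table Size and Multiplication Levels for Interval-Certified Dividers with Operand-Addressed Tables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
\begin{abstract}
This paper determines, up to a factor polynomial in $n$, the table size needed to obtain an $n$-bit quotient with $l$ consecutive levels of multiplication. The result covers dividers whose tables are addressed by operand bits and whose accuracy is certified by interval bounds on the truncation errors, with no limit on the number of parallel multipliers and adders. The size is $\exp(2^{-l}\pi\sqrt{n/3})$. For large tables, a level can therefore quadruple the number of correct bits, whereas a Goldschmidt iteration doubles it. With tables of polynomial size, the least number of levels is $\frac12\log_2n-\log_2\log_2n+O(1)$, asymptotically half that of Goldschmidt division. The lower bound comes from the Walsh spectrum of the reciprocal. The matching divider repeatedly squares matrices read from its tables, and uses $O(n^4\log n)$ multiplications. We also show that $k$ tables addressed by $a$ operand bits each give at most $(a+1)(1+\frac12+\dots+\frac1k)+6$ bits of the reciprocal without multiplication. Hence the bipartite table is optimal among two-table designs up to a constant number of bits. For fixed $l$ and long addresses, the best ratio of accuracy to address length is $(1+o(1))4^l\ln k$ as $k\to\infty$.
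\end{abstract}}

\maketitle
\IEEEdisplaynontitleabstractindextext

\IEEEraisesectionheading{\section{Introduction}\label{sec:introduction}}

\IEEEPARstart{M}{ultiplicative} dividers are assembled from look-up tables, which supply a rough reciprocal, and multipliers, which refine it. In the Goldschmidt algorithm \cite{goldschmidt} the multiplications of one iteration are independent, so each level of multiplication doubles the number of correct bits. A designer can shorten the latency by enlarging the table, or the reverse.

Parametric error analysis \cite{even,yuan} makes this exchange computable for a given architecture. For example, Yuan, Dai and Lou \cite{yuan} search over bipartite table configurations. They reach extended precision either with three iterations or, using four times as many table rows, with two. Such an analysis cannot tell whether another arrangement of tables and multipliers would do better, or by how much.

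Earlier work approaches this question mainly through constructions. The accuracy of a single reciprocal table was determined in \cite{dm94}. For $n$-bit accuracy, the bipartite method \cite{dm95} uses two tables with about $2n/3$ address bits. Its first-order multipartite extensions \cite{stine,muller,dinechin} approach $n/2$ address bits. Hassler and Takagi \cite{hassler} expand a function into products of operand bits and distribute the significant products among tables. Higher-order schemes that combine tables and multipliers appear in \cite{detrey}. We know of no matching lower bounds for these families.

On the side of the iteration, auxiliary tables and approximate squarers are used to accelerate Goldschmidt division in \cite{ercegovac,kong}. Degree arguments such as Kung's \cite{kung} suggest that a multiplication by itself can at best double the accuracy. Division has circuits of logarithmic depth \cite{bch}, but they work with residues of computed numbers and are not of the type considered here.

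In this paper, we solve the problem asymptotically for dividers with two properties. Their tables are addressed by the operands and not by computed values. Their accuracy follows from interval bounds on the truncation errors, as in \cite{even,yuan}. The numbers of adders and parallel multipliers are unrestricted. We prove that the least number $S$ of table rows for accuracy $n$ and $l$ levels satisfies
\begin{equation}\label{eq:law}
\ln(S+n)=2^{-l}\pi\sqrt{n/3}+O(\log n),
\end{equation}
uniformly in $l$. When $l=o(\log S)$, the best accuracy is therefore
\begin{equation}\label{eq:acc}
n=\left(\frac{3}{\pi^2}+o(1)\right)4^l\,(\ln S)^2 .
\end{equation}
In order of magnitude, this is the square of the accuracy $\Theta(2^l\log S)$ of Goldschmidt division with a bipartite seed. We also treat designs with a fixed number of tables, and extend (\ref{eq:law}) to the square root and other functions. The constructions are asymptotic and are not proposed for IEEE precisions.

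Several ingredients are known. The decay of Walsh coefficients of smooth functions is studied in \cite{dick}, and the significant coefficients are counted, for numerical integration, in \cite{matsumoto}. An upper bound $e^{O(\sqrt n)}$ for $l=0$ is implicit in this count and the expansion of \cite{hassler}. Our divider uses exponential sums for $1/x$ \cite{braess}, the factorization of an exponential over the bits of its argument \cite{khoromskij}, parsing in the manner of Tunstall codes \cite{tunstall}, and the rounding of fractional covers \cite{lovasz}. The contribution is the matching of upper and lower bounds at every number of levels.

Section \ref{sec:background} defines the model. Section \ref{sec:analysis} finds the components of the quotient that no divider can omit, and Section \ref{sec:bound} turns them into bounds. Section \ref{sec:implementation} gives designs that attain the bounds. Consequences and limitations are collected in Section \ref{sec:discussion}.

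\section{Background}\label{sec:background}

The operands are $A=1+\sum_i\alpha_i2^{-i}$ and $B=1+\sum_ib_i2^{-i}$, each with at least $n$ fractional bits. Given a seed $R$ and $\epsilon=1-BR$, the Goldschmidt algorithm evaluates
\[
AR\prod_{j=0}^{l-2}\bigl(1+\epsilon^{2^j}\bigr)=\frac AB\bigl(1-\epsilon^{2^{l-1}}\bigr)
\]
in $l\ge1$ levels. It is one member of the following class.

\begin{definition}\label{def:model}
A \emph{divider} consists of tables and a network.
\begin{enumerate}
\item Each address bit of a table is the exclusive-or of a fixed set of operand bits. The table is \emph{plain} if each address bit is a single operand bit. A table with $a$ address bits has $2^a$ \emph{rows}, and a row may hold any number of real words. The total number of rows is $S$.
\item The network is fixed and acyclic. It acts on the table words, the operands and constants by additions, multiplications by constants, multiplications of two signals, and truncations. It has $l$ \emph{levels} if no path contains more than $l$ multiplications of two signals.
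\item Each truncation subtracts an error for which a fixed interval is declared. The divider has \emph{accuracy} $n$ if its output is within $2^{-n}$ of $A/B$ for all operands and all error values in these intervals.
\end{enumerate}
A \emph{reciprocal unit} is the special case $A=1$.
\end{definition}

This class contains bipartite and multipartite tables, piecewise polynomial methods on uniform segments, and Newton--Raphson or Goldschmidt iterations seeded by any of them. Shortened iterative factors are truncations. A symmetric table, which conditionally complements its address and its output, is a plain table with one more address bit.

Throughout, $d=2^l$ and $[p]=\{1,\dots,p\}$. The \emph{weight} of a finite set $U$ of bit positions is $\wt U=\sum_{i\in U}i$. A set of weight $m$ has at most $\sqrt{2m}$ elements. The number $q(m)$ of sets of weight $m$ is the number of partitions of $m$ into distinct parts, and \cite[24.2.2]{as}
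\begin{equation}\label{eq:q}
q(m)\sim\frac{e^{\pi\sqrt{m/3}}}{4\cdot3^{1/4}m^{3/4}}.
\end{equation}

We also use Gauss--Laguerre quadrature \cite[25.4.45]{as}. For each $p$ there are positive nodes $\lambda_1,\dots,\lambda_p$ and positive weights $\omega_1,\dots,\omega_p$ such that, for $g$ a polynomial or a decaying exponential,
\begin{equation}\label{eq:gauss}
\int_0^\infty e^{-\lambda}g(\lambda)\,\mathrm d\lambda-\sum_{\mu=1}^p\omega_\mu g(\lambda_\mu)=\binom{2p}{p}^{-1}g^{(2p)}(\xi)
\end{equation}
for some $\xi>0$. In particular, $\sum_\mu\omega_\mu\lambda_\mu^r=r!$ for $0\le r<2p$.

\section{Error Analysis}\label{sec:analysis}

Consider a divider or reciprocal unit of accuracy $n$. Set $A=1$ and $b_i=0$ for $i>n$, and freeze every truncation error at some value in its interval. Each signal is then a real function of $b_1,\dots,b_n$. We compare the output with $1/B$ in the Walsh basis.

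For $U\subseteq[n]$, put $\chi_U=\prod_{i\in U}(-1)^{b_i}$ and $\hat g(U)=\Ex[g\chi_U]$, where the mean is over all bit vectors. The \emph{spectrum} of $g$ is the family of sets $U$ with $\hat g(U)\ne0$.

\subsection{Spectrum of the Reciprocal}

Let $\Delta_ig$ be the value of $g$ at $b_i=1$ minus its value at $b_i=0$. For a set $U$ of size $r$, put $\Delta_U=\prod_{i\in U}\Delta_i$. Then
\begin{equation}\label{eq:walsh}
\hat g(U)=(-1/2)^r\,\Ex[\Delta_Ug].
\end{equation}
If $g=f(B)$ with $f$ smooth on $[1,2]$, then $r$ applications of the mean value theorem give
\begin{equation}\label{eq:mvt}
\Delta_Ug=2^{-\wt U}f^{(r)}(\xi),
\end{equation}
where $\xi\in[1,2]$ depends on the remaining bits. For $f(B)=1/B$ this derivative has constant sign, so nothing cancels in (\ref{eq:walsh}).

\begin{lemma}\label{lem:target}
If $|g-1/B|\le2^{-n}$ everywhere, then every set of weight at most $n-5$ belongs to the spectrum of $g$.
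\end{lemma}
\begin{IEEEproof}
The minimum of $r!/4^r$ is $3/32$, attained at $r=3$ and $r=4$. By (\ref{eq:walsh}) and (\ref{eq:mvt}), the coefficient of $1/B$ at such a set $U$ is at least
\[
\frac{r!}{2\cdot4^r}\,2^{-\wt U}\ge\frac3{64}\,2^{5-n}>2^{-n}.
\]
The coefficient of $g$ differs from it by at most $2^{-n}$.
\end{IEEEproof}

\subsection{Spectrum of the Divider}

Suppose that the address bits of a table are the parities of the sets $I_1,\dots,I_a$. Every word of that table is a linear combination of the $2^a$ products of subfamilies of $\chi_{I_1},\dots,\chi_{I_a}$. Each product has the form $\chi_U$, since $\chi_U\chi_V=\chi_{U\triangle V}$.

Let $\mathcal E$ consist of the sets arising in this way from all tables, the $n$ singletons, and the empty set. Then $|\mathcal E|\le S+n+1$, and $\mathcal E$ contains the spectrum of every input of the network.

\begin{lemma}\label{lem:network}
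Every set in the spectrum of the output is a symmetric difference of $d$ members of $\mathcal E$.
\end{lemma}
\begin{IEEEproof}
With the errors frozen, the output is a polynomial of degree at most $2^l=d$ in the inputs of the network. Expand each input in the Walsh basis, and pad shorter products with $\chi_\emptyset=1$.
\end{IEEEproof}

\subsection{Complete Error Analysis}

Together, the two lemmas give a necessary condition that depends on neither the table contents nor the wiring of the network.

\begin{corollary}\label{cor:cover}
In a divider or reciprocal unit of accuracy $n$ with $l$ levels, every set $U$ of weight at most $n-5$ is a symmetric difference of $d$ members of $\mathcal E$. If the tables are plain, then $U$ is covered by $d$ sets, each of which is a singleton in $[n]$ or the set of divisor positions addressing one table.
\end{corollary}

\section{Error Bound}\label{sec:bound}

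\subsection{Limited Total Size}

There are at most $|\mathcal E|^d$ symmetric differences of $d$ members of $\mathcal E$, and there are $q(n-5)$ sets of weight $n-5$. Corollary \ref{cor:cover} and (\ref{eq:q}) therefore prove the following bound.

\begin{theorem}\label{thm:lower}
A divider or reciprocal unit with $S$ rows, $l$ levels and accuracy $n\ge5$ satisfies
\[
(S+n+1)^{2^l}\ge q(n-5).
\]
Consequently,
\[
\ln(S+n+1)\ge2^{-l}\bigl(\pi\sqrt{n/3}-O(\log n)\bigr).
\]
\end{theorem}

\subsection{Limited Number of Tables}

When there are few tables, an uncovered set of small weight can be built one position at a time. Write $H_k=1+\frac12+\dots+\frac1k$ and $H_0=0$.

\begin{lemma}\label{lem:harmonic}
Given $k$ sets of positive integers, each of size at most $a$, there is a set of weight at most $(a+1)H_k$ that is contained in none of them.
\end{lemma}
\begin{IEEEproof}
We use induction on $k$. For $k=0$, take the empty set. For $k\ge1$, let $c(y)$ be the number of given sets containing $y$, so that $\sum_yc(y)\le ak$.

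Suppose that for every $0\le j<k$, all positive integers $y\le(a+1)(H_k-H_j)$ have $c(y)>j$. Since $\sum_{j=0}^{k-1}(H_k-H_j)=k$, we would have
\begin{align*}
\sum_yc(y)&=\sum_{j=0}^{k-1}\#\{y:c(y)>j\}\\
&\ge\sum_{j=0}^{k-1}\lfloor(a+1)(H_k-H_j)\rfloor>ak,
\end{align*}
a contradiction. Hence there are $j<k$ and $y\le(a+1)(H_k-H_j)$ with $c(y)\le j$. Apply the induction hypothesis to the sets containing $y$. It gives a set of weight at most $(a+1)H_j$, and adding $y$ to it completes the proof.
\end{IEEEproof}

\begin{theorem}\label{thm:few}
Suppose that a divider or reciprocal unit has accuracy $n$, $l$ levels, and $k\ge1$ plain tables with at most $a\ge1$ address bits each. Then
\begin{align}
n&\le(a+1)H_k+6\qquad\text{if }l=0,\label{eq:harm}\\
n&\le dka+\tfrac12(d+1)(d+2)+4,\label{eq:double}\\
n&\le(da+1)\bigl(1+d\ln(k+\lceil n/a\rceil)\bigr)+4.\label{eq:quad}
\end{align}
\end{theorem}
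\begin{IEEEproof}
A set that cannot be covered as in Corollary \ref{cor:cover} has weight at least $n-4$. We exhibit such a set for each inequality.

For (\ref{eq:harm}), apply Lemma \ref{lem:harmonic} to the address sets. If the result is a singleton, enlarge it by position $1$ or $2$.

For (\ref{eq:double}), take position $1$ and the $d$ smallest positions above $1$ that address no table. The latter require $d$ singletons, which leaves position $1$ uncovered. The weight is at most $1+\sum_{j=1}^d(ka+1+j)$.

For (\ref{eq:quad}), add to the address sets $\lceil n/a\rceil$ sets of size at most $a$ that cover $[n]$. This gives $k'=k+\lceil n/a\rceil$ sets, and every singleton in $[n]$ lies in one of them. Apply Lemma \ref{lem:harmonic} to their $(k')^d$ $d$-fold unions, which have size at most $da$, and use $H_m\le1+\ln m$.
\end{IEEEproof}

\section{Implementation}\label{sec:implementation}

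\subsection{Matrix-Squaring Divider}\label{sec:matrix}

The first design matches Theorem \ref{thm:lower}. It expands the reciprocal into products of bits and cuts each significant product into at most $d$ pieces. The tables store only the pieces, and $l$ matrix squarings reassemble them.

To decide where to cut, fix $\tau>0$ and put $\rho_i=1/(1+e^{\tau i})\le1/2$. For $V\subseteq J\subseteq[p]$, define the \emph{cost} $h(J,V)$ by
\[
e^{-h(J,V)}=\prod_{i\in V}\rho_i\prod_{i\in J\setminus V}(1-\rho_i).
\]
The cost is nonnegative and additive over disjoint sets $J$. Since $\int_0^\infty\ln(1+e^{-y})\,\mathrm dy=\pi^2/12$, we have
\begin{align}
h(J,V)&=\tau\wt V+\sum_{i\in J}\ln(1+e^{-\tau i})\nonumber\\
&\le\tau\wt V+\frac{\pi^2}{12\tau}.\label{eq:cost}
\end{align}
Sets of small cost can be packed into tables with little waste.

\begin{lemma}\label{lem:pack}
For every $J$ and $E\ge0$, there is a family $\mathcal T$ of subsets of $J$ with
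\[
\sum_{T\in\mathcal T}2^{|T|}\le2(E+2)e^E
\]
such that each $V\subseteq J$ with $h(J,V)\le E$ lies in a member of $\mathcal T$.
\end{lemma}
\begin{IEEEproof}
The numbers $e^{-h(J,V)}$ sum to $1$, so at most $e^E$ sets need to be covered. Let $\sigma(T)$ be the probability of $T$ when each $i\in J$ is included independently with probability $2\rho_i$. Summing over the positions separately gives
\[
\sum_{T\supseteq V}\sigma(T)2^{-|T|}=e^{-h(J,V)}.
\]
Put each $T$ into $\mathcal T$ independently with probability
\[
\min\{1,\;(E+2)e^E\sigma(T)2^{-|T|}\}.
\]
A set of cost at most $E$ remains uncovered with probability at most $e^{-E-2}$. Hence all are covered with probability at least $1-e^{-2}$. The mean of $\sum_{T\in\mathcal T}2^{|T|}$ is at most $(E+2)e^E$, so the size bound holds with probability at least $1/2$. Some outcome has both properties.
\end{IEEEproof}

\begin{theorem}\label{thm:upper}
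For all $n\ge2$ and $l\ge0$, there is a divider of accuracy $n$ with $l$ levels whose tables are plain and have at most
\[
n^{O(1)}\exp\bigl(2^{-l}\pi\sqrt{n/3}\bigr)
\]
rows. A row holds $O(n)$ words, the wordlength is $n+O(\sqrt n)$, and there are $O(n^4\log n)$ multiplications. The only multiplication by a constant is a final shift. All implied constants are absolute.
\end{theorem}

\begin{IEEEproof}
We may assume $l\le\lceil\log_2n\rceil$, since the bound is already polynomial at that value. Put $p=n+3$. Let $A'$ and $1+x$ be the operands cut or padded to $p$ fractional bits. This changes the quotient by at most $3\cdot2^{-p}$.

\emph{Step 1: an exponential sum.}
Apply (\ref{eq:gauss}) to $g(\lambda)=e^{-\lambda x}$. Since $0\le x<1$,
\begin{equation}\label{eq:expsum}
\Bigl|\frac1{1+x}-\sum_{\mu=1}^p\omega_\mu e^{-\lambda_\mu x}\Bigr|\le2^{-p}.
\end{equation}
Put $\theta_{\mu,i}=1-\exp(-\lambda_\mu2^{-i})$. For $V\subseteq J\subseteq[p]$, define
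\begin{align*}
P_\mu(J,V)&=\prod_{i\in V}\theta_{\mu,i}\prod_{i\in J\setminus V}(1-\theta_{\mu,i}),\\
z_V&=\prod_{i\in V}(1-b_i).
\end{align*}
Thus $P_\mu(J,\cdot)$ is a probability distribution, and
\begin{align}
e^{-\lambda_\mu x}&=\prod_{i=1}^p\bigl(1-\theta_{\mu,i}+\theta_{\mu,i}(1-b_i)\bigr)\nonumber\\
&=\sum_{U\subseteq[p]}P_\mu([p],U)\,z_U.\label{eq:expand}
\end{align}

\emph{Step 2: sets of large weight are negligible.}
We have $\theta_{\mu,i}\le\lambda_\mu2^{-i}$. For $|U|=r\le p$, the coefficient of $z_U$ in the exponential sum therefore satisfies
\begin{equation}\label{eq:coef}
0\le\sum_\mu\omega_\mu P_\mu([p],U)\le r!\,2^{-\wt U}.
\end{equation}
The coefficients of all sets of weight $m$ add up to at most
\[
q(m)\lfloor\sqrt{2m}\rfloor!\,2^{-m}=2^{-m+O(\sqrt m\log m)}.
\]
Hence there is a cutoff $W=n+O(\sqrt n\log n)$ such that the coefficients of all sets of weight above $W$ add up to at most $2^{-p}$.

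\emph{Step 3: cutting into pieces.}
Choose
\[
\tau=\frac{\pi}{\sqrt{12W}},\qquad E=\frac{\pi}{d}\sqrt{W/3}.
\]
Then $E=2^{-l}\pi\sqrt{n/3}+O(\log n)$. By (\ref{eq:cost}), $h([p],U)\le dE$ whenever $\wt U\le W$.

Write $(u,v]=\{u+1,\dots,v\}$. A \emph{piece} is a triple $(u,v,V)$ with $0\le u<v\le p$ and $V\subseteq(u,v]$ such that
\begin{itemize}
\item $h((u,v-1],V\setminus\{v\})\le E$, and
\item $h((u,v],V)>E$ or $v=p$.
\end{itemize}
Every $U\subseteq[p]$ has exactly one decomposition into consecutive pieces. It is found by scanning the positions in order and ending a piece as soon as its cost exceeds $E$ or position $p$ is reached. If there are more than $d$ pieces, the first $d$ have total cost above $dE$. Every set of weight at most $W$ thus has at most $d$ pieces.

\emph{Step 4: the matrices.}
Define a matrix $M_\mu$ with indices $0,\dots,p$ by
\begin{equation}\label{eq:matrix}
M_\mu(u,v)=\sum_{V:\,(u,v,V)\text{ a piece}}P_\mu((u,v],V)\,z_V
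\end{equation}
for $u<v$, with $M_\mu(p,p)=1$ and all other entries zero. The entries are nonnegative. Each row sums to at most $1$, because every subset of $(u,p]$ begins with exactly one piece starting at $u$.

By uniqueness of the decomposition, $M_\mu^d(0,p)$ is exactly the part of (\ref{eq:expand}) formed by the sets with at most $d$ pieces.

Let $G_\mu$ be $M_\mu$ with row $0$ multiplied by $A'\omega_\mu/2\le1$. Column $0$ vanishes, so a path from $0$ to $p$ uses row $0$ exactly once. Therefore
\[
2\sum_\mu G_\mu^d(0,p)=A'\sum_\mu\omega_\mu M_\mu^d(0,p).
\]
By Steps 1--3 and $A'<2$, this is within $4\cdot2^{-p}$ of $A'/(1+x)$, and so within $7\cdot2^{-p}$ of $A/B$. Algorithm \ref{alg} evaluates it in $l$ levels with at most $lp(p+1)^3$ multiplications.

\begin{algorithm}[t]
\caption{Matrix-Squaring Division of $Q=A/B$}\label{alg}
\begin{algorithmic}
\STATE \textbf{Initialization:} form $G_1,\dots,G_p$ by adding table words
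\FOR{$j=1$ to $l$}
\STATE $G_\mu\leftarrow G_\mu\times G_\mu$ for all $\mu$ in parallel
\ENDFOR
\STATE \textbf{Output:} $2\sum_\mu G_\mu(0,p)$
\end{algorithmic}
\end{algorithm}

\emph{Step 5: the tables.}
For each pair $u<v$, apply Lemma \ref{lem:pack} to $J=(u,v-1]$. For each $T$ in the resulting family, build a table addressed by the divisor positions $T\cup\{v\}$. Assign each piece $(u,v,V)$ to one such table whose address set contains $V$. For every $\mu$, a table stores the sum of the terms of (\ref{eq:matrix}) assigned to it. This sum depends only on the address bits, and adding the tables gives $M_\mu(u,v)$.

For $u=0$, scale the stored words by $\omega_\mu/2$ and make $p$ further copies of each table. Copy $i$ has the extra address bit $\alpha_i$ and stores the same words multiplied by $\alpha_i2^{-i}$. The tables and their copies then add up to $G_\mu(0,v)$.

The total number of rows is $S=O(p^2(E+2)e^E)$, which is the claimed bound. Each row holds $p$ words.

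\emph{Step 6: truncation errors.}
Truncate every table word and every product to $w$ fractional bits. Measure matrices by their largest absolute row sum. All exact powers of $G_\mu$ have norm at most $1$. If $\delta_j$ is the norm of the error after $j$ squarings, then
\[
\delta_0\le S2^{-w},\qquad\delta_{j+1}\le2\delta_j+\delta_j^2+(p+1)^22^{-w}.
\]
These inequalities hold for arbitrary truncation errors in $[0,2^{-w}]$. It follows that
\[
\delta_l\le3^l\bigl(S+(p+1)^2\bigr)2^{-w},
\]
provided that the right side is at most $1$. Since $\log S=O(\sqrt n)$ and $l=O(\log n)$, some $w=n+O(\sqrt n)$ makes the output error $2p\delta_l$ at most $2^{-p}$. The total error is then at most $8\cdot2^{-p}=2^{-n}$.
\end{IEEEproof}

Theorems \ref{thm:lower} and \ref{thm:upper} prove (\ref{eq:law}).

\subsection{Reciprocal Units with a Fixed Number of Tables}\label{sec:fixed}

The second design uses numbers of tables and multipliers that do not grow with the accuracy. As in the multipartite methods, it splits the divisor into fields. The following lemma reduces the design to a covering problem.

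\begin{lemma}\label{lem:fields}
Let $\mathcal F$ be a family of $k$ subsets of $\{0,\dots,N-1\}$, each of size at most $s$. Suppose that $U\cup\{0\}$ is covered by $d$ members of $\mathcal F$ for every set $U$ of positive integers with $\wt U<N$. Then for every $t\ge1$ there is a reciprocal unit with $l$ levels, $k$ plain tables of at most $st$ address bits, and accuracy $Nt-O(1)$. The implied constant, the number of multiplications and the number of words per row are independent of $t$.
\end{lemma}
\begin{IEEEproof}
Let $x_i$ be the value of the bits of $B$ in positions $it+1,\dots,(i+1)t$, so that $0\le x_i<2^{-it}$. The geometric series gives
\[
\frac1B=\sum_{j=0}^{N-1}\frac{(-1)^j(x_1+\dots+x_{N-1})^j}{(1+x_0)^{j+1}}+O(2^{-Nt}).
\]
Expand the powers, and discard each monomial $x_{i_1}\cdots x_{i_j}$ with $i_1+\dots+i_j\ge N$. This adds an error of $O(2^{-Nt})$.

Each remaining term is a product of functions of single fields, with indices in some $U\cup\{0\}$ such that $\wt U<N$. Group these functions into $d$ factors according to a cover by $\mathcal F$. Store each factor as a word in the table addressed by the corresponding fields, and multiply the factors in $l$ levels. The factors and the number of terms are bounded independently of $t$, so truncation to $Nt$ bits adds another $O(2^{-Nt})$.
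\end{IEEEproof}

Table \ref{tab:examples} lists three families that satisfy the hypothesis, as one checks by listing the sets of weight below $N$. The first is the bipartite table. The second passes the limit $n/2$ of the first-order multipartite methods with seven tables and no multiplier.

\begin{table}[t]
\renewcommand{\arraystretch}{1.2}
\centering
\caption{Examples for Lemma \ref{lem:fields}. A string of digits denotes a set of fields. Address lengths are given up to $O(1)$.}
\label{tab:examples}
\begin{tabular}{|c|c|l|c|}
\hline
$l$&$N$&Family $\mathcal F$&Address bits\\
\hline
0&3&01, 02&$2n/3$\\
\hline
0&9&0123, 0124, 0125, 0126,&$4n/9$\\
&&0134, 0178, 035&\\
\hline
1&8&01, 23, 24, 25, 34, 67&$n/4$\\
\hline
\end{tabular}
\end{table}

Let $n_{k,l}(a)$ be the greatest accuracy of a reciprocal unit with $l$ levels and at most $k$ plain tables of at most $a$ address bits.

\begin{theorem}\label{thm:ratio}
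We have $n_{2,0}(a)=3a/2+O(1)$. For fixed $l$, both the lower and the upper limit of $n_{k,l}(a)/a$ as $a\to\infty$ are
\[
(1+o(1))\,4^l\ln k\qquad(k\to\infty).
\]
\end{theorem}
\begin{IEEEproof}
The first statement follows from (\ref{eq:harm}) and the first line of Table \ref{tab:examples}.

For the upper bound in the second statement, (\ref{eq:double}) gives $k+\lceil n/a\rceil\le(d+2)k$ when $a$ is large. Then (\ref{eq:quad}) bounds the upper limit by $d+d^2\ln((d+2)k)$.

For the lower bound, we construct a family for Lemma \ref{lem:fields}. Fix $\varepsilon>0$, let $\Lambda$ be a large integer, and put
\[
N=\Lambda^4,\qquad\gamma_i=\max\{e^{-di/\Lambda^3},1/N\}\quad(1\le i<N).
\]
Then $\sum_i\gamma_i\le\Lambda^3/d+1$. A \emph{trial} has three steps.
\begin{enumerate}
\item Give each index independently one of $d$ colors, uniformly at random.
\item For each color, draw $K=\lceil e^{(1+2\varepsilon)\Lambda}\rceil$ independent sets. Each includes the indices $i$ of that color independently with probabilities $\gamma_i$.
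\item Keep the sets of size at most $(1+2\varepsilon)\Lambda^3/d^2$.
\end{enumerate}

Fix $U$ with $\wt U<N$. We have $|U|\le\sqrt2\Lambda^2$. The numbers $\ln(1/\gamma_i)$, $i\in U$, are each at most $\ln N$ and add up to at most $d\Lambda$. By Chebyshev's inequality, with probability $1-o(1)$ every color class $C$ satisfies
\begin{align*}
\sum_{i\in C}\gamma_i&\le(1+\varepsilon)\Lambda^3/d^2,\\
\sum_{i\in U\cap C}\ln(1/\gamma_i)&\le(1+\varepsilon)\Lambda.
\end{align*}
Indeed, the two variances are $O(\Lambda^3)$ and $O(\Lambda\ln\Lambda)$, uniformly in $U$.

For such a coloring, a set drawn for $C$ contains $U\cap C$ with probability at least $e^{-(1+\varepsilon)\Lambda}$. Conditioned on this event, its size has mean at most $(1+\varepsilon)\Lambda^3/d^2+\sqrt2\Lambda^2$ and variance $O(\Lambda^3)$. It is therefore kept with conditional probability at least $1/2$. The probability that none of the $K$ sets is kept and contains $U\cap C$ is at most $\exp(-e^{\varepsilon\Lambda}/2)$.

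For large $\Lambda$, one trial thus fails to cover $U$ by $d$ kept sets with probability at most $1/3$. There are fewer than $2^N$ sets $U$, so some outcome of $N$ independent trials covers them all. Add the index $0$ to every kept set. The family has at most $NdK\le e^{(1+3\varepsilon)\Lambda}$ members, each of size at most $s=\lfloor(1+3\varepsilon)\Lambda^3/d^2\rfloor$.

Take $\Lambda=\lfloor\ln k/(1+3\varepsilon)\rfloor$ and apply Lemma \ref{lem:fields} with $t=\lfloor a/s\rfloor$. The lower limit is at least
\[
\frac Ns\ge\frac{(1-o(1))\,d^2\ln k}{(1+3\varepsilon)^2}.
\]
Since $\varepsilon$ is arbitrary, the theorem follows.
\end{IEEEproof}

\section{Discussion}\label{sec:discussion}

\subsection{Comparison with Goldschmidt Division}

\begin{corollary}\label{cor:levels}
For the dividers of Definition \ref{def:model}, the following hold.
\begin{enumerate}
\item If $S\to\infty$ and $l=o(\log S)$, the greatest accuracy with at most $S$ rows and $l$ levels is given by (\ref{eq:acc}).
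\item With $n^{O(1)}$ rows, $\frac12\log_2n-\log_2\log_2n+O(1)$ levels are necessary and sufficient for accuracy $n$.
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
In the first case $d=S^{o(1)}$, so Theorem \ref{thm:lower} excludes accuracy $S$. Hence $n<S$, and the same theorem gives the upper bound in (\ref{eq:acc}). Conversely, let $n=\lfloor(1-\varepsilon)(3/\pi^2)d^2\ln^2S\rfloor$. Then $n=S^{o(1)}$, and Theorem \ref{thm:upper} uses fewer than $S$ rows once $S$ is large.

In the second case, Theorem \ref{thm:lower} requires $d=\Omega(\sqrt n/\log n)$. Theorem \ref{thm:upper} gives polynomial size as soon as $d\ge\sqrt n/\log_2n$.
\end{IEEEproof}

By Theorem \ref{thm:lower} with $l=0$, a seed obtained by adding words from tables of size $n^{O(1)}$ has $O(\log^2n)$ correct bits. Goldschmidt division from any such seed needs $\log_2n-O(\log\log n)$ levels, asymptotically twice the optimum.

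With few tables the conclusion is different, as Table \ref{tab:compare} shows. For fixed $l$ and long addresses, (\ref{eq:double}) puts Goldschmidt division with a bipartite seed within a factor $8/3+o(1)$ of the best accuracy obtainable from two plain tables. In this regime, no rearrangement of the network in \cite{yuan} can save two levels. Larger savings require more tables.

\begin{table}[t]
\renewcommand{\arraystretch}{1.3}
\centering
\caption{Leading term of the accuracy of the reciprocal, for fixed $l\ge1$ and $S\to\infty$.}
\label{tab:compare}
\begin{tabular}{|l|c|}
\hline
Design&Accuracy\\
\hline
Goldschmidt, bipartite seed&$\frac34\,2^l\log_2S$\\
\hline
Any, two plain tables&at most $2\cdot2^l\log_2S$\\
\hline
Best, $k$ plain tables ($k$ large, fixed)&$4^l\ln k\cdot\log_2S$\\
\hline
Best, any number of tables&$\frac3{\pi^2}\,4^l\ln^2S$\\
\hline
\end{tabular}
\end{table}

\subsection{Other Functions}

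Definition \ref{def:model} also applies to the evaluation of a function $f(B)$ in place of $A/B$.

\begin{corollary}
Let $f$ be real analytic on a neighborhood of $[1,2]$. Suppose that for some $c>0$ we have $|f^{(r)}|\ge c^r$ on $[1,2]$ for all $r\ge1$. Then (\ref{eq:law}) holds for $f$, with constants depending on $f$, and it is attained with $O(n)$-bit words and $O(n^4\log n)$ multiplications. This applies to $\sqrt B$, $1/\sqrt B$, $\ln B$ and $2^B$.
\end{corollary}
\begin{IEEEproof}
Each derivative has constant sign. By (\ref{eq:walsh}) and (\ref{eq:mvt}), the Walsh coefficient at a set $U$ of size $r\ge1$ has absolute value at least $(c/2)^r2^{-\wt U}$. Thus Lemma \ref{lem:target} holds for nonempty sets of weight at most $n-O(\sqrt n)$. The count in Theorem \ref{thm:lower} then gives the lower bound.

For the upper bound, take $p=n+O(1)$. The function $y\mapsto f(1-\ln y)$ is analytic near $[1/e,1]$. Its Chebyshev series therefore converges geometrically on a fixed complex neighborhood of this interval \cite[Ch.~8]{trefethen}. A partial sum of degree $m=O(n)$ gives
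\[
F(x)=\sum_{\mu=0}^m\omega_\mu e^{-\mu x},\qquad|\omega_\mu|\le2^{O(n)},
\]
with $|F(x)-f(1+x)|\le2^{-p}$ on $[0,1]$. Cauchy's estimate gives $|F^{(r)}|\le C^{r+1}r!$ there, with $C$ independent of $n$.

Use $F$ in place of the sum in (\ref{eq:expsum}), with $\lambda_\mu=\mu$. The coefficient of $z_U$ is $\pm\Delta_UF$, evaluated with all other bits equal to $1$. By (\ref{eq:mvt}), its absolute value is at most $C^{r+1}r!\,2^{-\wt U}$. This replaces (\ref{eq:coef}) and again gives $W=n+O(\sqrt n\log n)$. Divide the $\omega_\mu$ by a common power of two so that $|\omega_\mu|\le1$, and undo this scaling in the final shift. Steps 3--6 then apply with $A'=1$ and $O(n)$ further bits per word.
\end{IEEEproof}

\subsection{Scope of the Results}

The lower bounds do not cover tables addressed by computed values, as in \cite{ercegovac}. Nor do they cover algorithms whose correctness depends on the exact digits discarded by a truncation. They count levels of multiplication and not gate delays, and they concern the approximate quotient before IEEE rounding.

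The divider of Section \ref{sec:matrix} uses far more multiplications than a Goldschmidt divider. Section \ref{sec:fixed} obtains the factor $4^l$ with a number of multiplications independent of $n$, but this number grows with $k$ and $l$. We have not determined the least latency when only $O(\log n)$ multiplications are allowed.

\section{Conclusion}

For dividers with operand-addressed tables, interval-certified errors and unrestricted parallelism, $n$ correct bits in $l$ multiplication levels require $\exp(2^{-l}\pi\sqrt{n/3})$ table rows, up to a polynomial factor, and this number suffices. The bipartite table is optimal among two-table designs without multiplication, up to a constant number of bits. The doubling of accuracy in Goldschmidt division is close to optimal when the tables are few. When they may be many, the optimal rate is a quadrupling per level, and the latency attainable with polynomial hardware is asymptotically halved.

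\end{document}
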